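# A Pseudogap Transition at K = √3 J in the Spin-1 Glass with Random Biquadratic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-range spin-1 glass with independent Gaussian bilinear and biquadratic couplings of strengths $J,K>0$. A site can be excited by a vacancy move, $0\leftrightarrow\pm1$, or by a flip, $+1\leftrightarrow-1$. We count the excitations of energy at most $\epsilon$, for small $\epsilon$ and in the thermodynamic limit, in the ground state and at every temperature $T\le\epsilon$. The expected fraction of sites with such a vacancy move is always of order $\epsilon^2$. The fraction with such a flip is of order $\epsilon^2$ if $K>\sqrt3J$, of order $\epsilon^2/\ln(1/\epsilon)$ if $K=\sqrt3J$, and smaller than $\epsilon^2$ by a power of $\epsilon$ if $K<\sqrt3J$. Uniform magnetic and crystal fields do not move the threshold, provided the ground-state energy per spin is negative. The proofs are rigorous and assume no particular pattern of replica-symmetry breaking.

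**Keywords:** Spin Glasses; Biquadratic Couplings; Parisi Solution; Pseudogap.

## I. Introduction

The low-temperature behavior of a spin glass is governed by its soft excitations. In the Sherrington–Kirkpatrick model, stability of the ground state suggests that at most a fraction $O(\epsilon^2)$ of the spins can be reversed at a cost below $\epsilon$ [1,2]. The physics literature finds that Parisi's solution saturates this bound, so that the density of local fields has a linear pseudogap [3,4]. This is the standard example of marginal stability [5]. Rigorous work on the low-temperature solution has dealt mainly with its support, in models with one order parameter [6–8].

De Araújo, da Costa and Nobre [9] considered a spin-1 glass in which random bilinear and biquadratic couplings compete. They studied the replica-symmetric solution and its stability, and left open the Parisi solution, which involves two overlaps $q$ and $Q$. The free energy is now known to obey a Parisi formula [10,11], but that formula does not describe its minimizers. The model also has two kinds of single-site excitation, and one may ask which of them saturates the stability bound. A related question has been studied by non-rigorous methods for Coulomb glasses with single and paired electrons [12].

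The purpose of this work is to answer that question. We find a zero-temperature transition at $K=\sqrt3J$. Above it, both kinds of excitation have a linear pseudogap. At and below it, only vacancy moves do. We know of no earlier prediction of this transition, and it leaves no trace in the phase diagram of Ref. [9].

The threshold has a simple heuristic explanation. The interaction between two excitations has a variance proportional to $J^2+K^2$ for two vacancy moves, to $4J^2$ for a vacancy move and a flip, and to $16J^2$ for two flips. Soft flips can survive among soft vacancy moves only if they are disturbed less than the vacancy moves themselves. This is the condition $4J^2<J^2+K^2$.

Section II gives the model, the main theorem and the Parisi formula. Section III derives the equations of state and a stability inequality. Section IV treats the competition between the two excitations and proves the theorems. Section V contains our conclusions. Three technical statements are proved in the appendices.

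## II. The Model and its Free-Energy Density

The spins take the values $S_i\in\{-1,0,1\}$, $i=1,\dots,N$, and

$$H(S)=-\sum_{i<j}J_{ij}S_iS_j-\sum_{i<j}K_{ij}S_i^2S_j^2-h\sum_iS_i-D\sum_iS_i^2. \tag{1}$$

The couplings are independent centered Gaussians with variances $J^2/N$ and $K^2/N$. Ref. [9] has $h=D=0$. We write $\beta=1/T$, $\mathbb E$ for expectation and $\langle\cdot\rangle$ for the Gibbs average, which at $T=0$ is uniform on the ground states. Let

$$F_T=\lim_{N\to\infty}\frac TN\,\mathbb E\ln Z,\qquad F_0=-\lim_{N\to\infty}\frac1N\,\mathbb E\min H .$$

Thus $-F_T$ is the free-energy density, and $F_0\le F_T\le F_0+T\ln3$. We assume $F_0>0$. This holds whenever $D\ge0$, as one sees by restricting the spins to $\pm1$.

A move of type $\mathrm v$ changes one spin between $0$ and $\pm1$. A move of type $\mathrm f$ changes one spin between $+1$ and $-1$. Let $n_e(\epsilon)$ be the $\mathbb E\langle\cdot\rangle$-average of the fraction of sites at which some move of type $e$ changes $H$ by at most $\epsilon$ in absolute value. Put

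$$\delta=\frac{K^2}{3J^2}-1,\qquad \delta_\pm=\max(\pm\delta,0),\qquad \mathcal R_c(\epsilon)=\delta_++\frac{\epsilon^{\,c\,\delta_-}}{\ln(1/\epsilon)} . \tag{2}$$

Throughout, $(J,K,h,D)$ ranges over a fixed compact set on which $J,K,F_0>0$. The positive constants $c,C$ depend only on this set, and $\asymp$ means equality up to such constants.

**Theorem 1.** *There are $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, $0\le T\le\epsilon$ and all $N\ge N_0(J,K,h,D,T,\epsilon)$,*

$$c\,\epsilon^2\le n_{\mathrm v}(\epsilon)\le C\epsilon^2, \tag{3}$$

$$c\,\epsilon^2\,\mathcal R_C(\epsilon)\le n_{\mathrm f}(\epsilon)\le C\epsilon^2\,\mathcal R_c(\epsilon). \tag{4}$$

*If $K<\sqrt3J$ and $\lambda_0=4J^2/(J^2+K^2)$, then also*

$$c'\epsilon^{1+\lambda}\le n_{\mathrm f}(\epsilon)\le C\epsilon^{(3+\sqrt{\lambda_0})/2} \tag{5}$$

*for every $\lambda>\lambda_0$, where $c'>0$ and $N_0$ may depend on $\lambda$ and on the parameters.*

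The bounds (4) are uniform across the threshold. They show that the amplitude of the flip pseudogap vanishes linearly as $K\downarrow\sqrt3J$, and that the crossover occurs at $\ln(1/\epsilon)\asymp1/|\delta|$.

We now recall the Parisi formula, for $T>0$. Put $J_1=J$, $J_2=K$, $\sigma(s)=(s,s^2)$, $a=\beta(J^2+K^2)/4$ and $\hat p(S)=N^{-1}\sum_iS_i^2$. The field at site $i$ is

$$b^{(i)}=\Big(h+\sum_jJ_{ij}S_j,\ D+\sum_jK_{ij}S_j^2\Big),$$

and the move $s\to s'$ changes $H$ by $(\sigma(s)-\sigma(s'))\cdot b^{(i)}$.

A *curve* is a Lipschitz map $u\mapsto(m,q_1,q_2)$ on $[0,1]$, with nondecreasing coordinates, from $(0,0,0)$ to $(\beta,L,L)$ for some $L$. Here $q_1=q$ and $q_2=Q$ are the two overlaps, and $m$ is $\beta$ times Parisi's parameter. With $v_k=J_k^2q_k$, let $\Phi(u,b)$ solve

$$\partial_u\Phi+\frac12\sum_{k=1}^2\dot v_k\big[\partial_k^2\Phi+m(\partial_k\Phi)^2\big]=0,\qquad \Phi(1,b)=\phi(b):=T\ln\sum_se^{\beta\sigma(s)\cdot b}. \tag{6}$$

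As usual, $\Phi$ is given by the Cole–Hopf transformation for step paths and by a limit in general. It is convex in $b$, and its spatial derivatives of every positive order are bounded [13–15]. For a trial density $\bar p\in\mathbb R$, the Parisi functional is

$$\Phi\big(0,(h,\,D+2a(\bar p-L))\big)-a\bar p^2+\frac14\sum_kJ_k^2\int q_k^2\,dm . \tag{7}$$

A stretch on which $m=\beta$ only shifts the second argument of $\phi$. Hence (7) does not depend on how the curve is completed at $m=\beta$.

We use Theorem 1.1 and Remark 1.3 of Ref. [11], for the convex covariance $\frac12\beta^2(J^2R_{11}^2+K^2R_{22}^2)$. They state that

$$\mathcal P_T(\bar p):=\lim_{N\to\infty}\frac TN\,\mathbb E\ln\sum_Se^{-\beta[H(S)+Na(\hat p(S)-\bar p)^2]} \tag{8}$$

is the minimum of (7) over curves, and that a curve with $L=1$ attains it. The covariance of (1) differs from the one used there by $O(1)$, which does not affect the limit. Since $\hat p$ takes $N+1$ values, $\mathcal P_T\le F_T=\max_{[0,1]}\mathcal P_T$.

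## III. The Parisi Solution

Let $B$ be a Gaussian process with independent increments, whose two components are independent with variances $v_k(u)$. Let $X$ solve

$$dX_k=m\,\partial_k\Phi(u,X)\,dv_k+dB_k , \tag{9}$$

with $X$ and $B$ both started at the point appearing in (7). By Girsanov's theorem, the law of $X$ on $[0,u]$ has density

$$\exp\Big[m(u)\Phi(u,B(u))-\int_0^u\Phi(u',B(u'))\,dm(u')\Big] \tag{10}$$

with respect to that of $B$.

Given $X$, draw a spin $S$ with probabilities proportional to $e^{\beta\sigma(s)\cdot X(1)}$. Let $\rho_s(u)$ be the conditional probability of $S=s$ given $X(u)$. Then $\nabla\Phi(u,X(u))$ is the conditional mean of $\sigma(S)$. Let $\Sigma$ be the conditional covariance, $\mathsf H=\nabla^2\Phi$ and $dv=\mathrm{diag}(dv_1,dv_2)$. Itô's formula gives

$$\Sigma(u)=\mathbb E_u\Big[\Sigma(1)+\int_u^1\mathsf H\,dv\,\mathsf H\Big],\qquad \mathsf H(u)=\mathbb E_u\Big[\beta\Sigma(1)+\int_u^1m\,\mathsf H\,dv\,\mathsf H\Big], \tag{11}$$

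where $\mathbb E_u$ conditions on $X(u)$. In particular $\mathsf H\ge m\Sigma$. Put $p=\mathbb ES^2$ and $\gamma_k(u)=\mathbb E(\partial_k\Phi(u,X(u)))^2$. The functions $\gamma_k$ are nondecreasing, Lipschitz and at most $p$.

Next we vary the curve, as in Refs. [13,16]. Let $(\Delta m,\Delta q_1,\Delta q_2)$ be the difference between another curve with the same $L$ and the given one. Linearizing (6) shows that the first variation of $\Phi(0,X(0))$ is

$$\frac12\sum_k\int\Big\{\gamma_k\,\Delta m\,dv_k+\mathbb E\big[\partial_k^2\Phi+m(\partial_k\Phi)^2\big]\,d\Delta v_k\Big\}.$$

By (11), the expectation has differential $\gamma_k\,dm$. After integrating by parts, the first variation of (7) is

$$\frac12\sum_kJ_k^2\int(\gamma_k-q_k)\,(\Delta m\,dq_k-\Delta q_k\,dm). \tag{12}$$

We may insert pauses in the parametrization, so that a variation can be brought back to zero at the two ends.

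**Equations of state.** Take a minimizing curve with $L=1$. Choose $\Delta m=0$, and $\Delta q_k=\gamma_k-q_k$ where $0<m<\beta$. Since (12) must be nonnegative, $q_k=\gamma_k$ for $dm$-almost every point. Almost every $m\in(0,\beta)$ therefore corresponds to a single point of the curve, at which $q_k=\gamma_k$. We call such points *regular* and label them by $m$. Define

$$x_{\mathrm v}=\mathbb E\,\rho_0(\rho_++\rho_-),\qquad x_{\mathrm f}=\mathbb E\,\rho_+\rho_- .$$

Computing the conditional variances of $S^2$ and $S$, we obtain at regular points

$$p-Q=x_{\mathrm v},\qquad p-q=x_{\mathrm v}+4x_{\mathrm f}. \tag{13}$$

Since $q_k\le p$ where $m<\beta$, from now on we end the curve at $L=p$. The variances that remain after the point $u$ in the two kinds of energy difference are

$$t_{\mathrm v}=J^2(p-q)+K^2(p-Q),\qquad t_{\mathrm f}=4J^2(p-q).$$

At regular points,

$$t_{\mathrm v}=(J^2+K^2)x_{\mathrm v}+4J^2x_{\mathrm f},\qquad t_{\mathrm f}=4J^2x_{\mathrm v}+16J^2x_{\mathrm f}. \tag{14}$$

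Write $t=t_{\mathrm v}$. Then $t_{\mathrm f}\le4t$ everywhere, and $t\asymp t_{\mathrm f}\asymp x_{\mathrm v}+x_{\mathrm f}$ at regular points.

The process now starts at $(h,D')$, where $D'=D+2a(\bar p-p)$. The function $\mathcal P_T(\bar p)+a\bar p^2$ is convex by (8). By (7), it is touched from above by a smooth function of slope $2ap$, so this is its derivative. Hence $\mathcal P_T(p)\ge\mathcal P_T(\bar p)+a(p-\bar p)^2$, and

$$(D'-D)^2=4a^2(p-\bar p)^2\le4a\,[F_T-\mathcal P_T(\bar p)]. \tag{15}$$

We call a minimizing curve an *admissible solution* if $\bar p\in[0,1]$ and $\mathcal P_T(\bar p)\ge F_0$. This includes the equilibrium solutions, for which $\bar p$ maximizes $\mathcal P_T$, $p=\bar p$ and $D'=D$. The others are needed for the ground state.

The coupling matrices have bounded norm with high probability, so $-H\le CN\hat p$ and $\mathcal P_T(\bar p)\le C\bar p+CT$. Together with (15), this gives $p\ge c$ and $|D'|\le C$ for all admissible solutions with $T\le T_0$, a small constant. We consider only these.

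**Stability.** At a regular point $u$ with $m(u)=m_0$, take $\Delta q_k=0$ and let $\Delta m$ be a small negative multiple of $\min(1,(m-m_0)_+/\eta)$. Letting $\eta\to0$ in (12) gives $\sum_k\int_u^1(q_k-\gamma_k)\,dv_k\ge0$. Equivalently,

$$\sum_k\int_u^1(p-\gamma_k)\,dv_k\ge\frac12\sum_kJ_k^2(p-q_k(u))^2 .$$

The entropy $\mathrm{ent}(\rho)=-\sum_s\rho_s\ln\rho_s$, as a function of the mean of $\sigma(S)$, has Hessian $-\Sigma^{-1}$. Also $\mathsf H\Sigma^{-1}\mathsf H\ge m^2\Sigma$, because $\mathsf H\ge m\Sigma$. By Itô's formula,

$$\mathbb E\,\mathrm{ent}(\rho(u))\ge\frac{m_0^2}2\sum_k\int_u^1(p-\gamma_k)\,dv_k .$$

Since $\mathrm{ent}(\rho)\le C(1-\max_s\rho_s)^{3/4}$, we conclude that at regular points

$$m^2t^2\le C\sum_{\{s,s'\}}\mathbb E(\rho_s\rho_{s'})^{3/4}, \tag{16}$$

where the sum is over the three pairs of distinct states. By Jensen's inequality, the right side is at most $Ct^{3/4}$. Monotonicity of the curve then gives, at all points,

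$$t\le C\min(1,m^{-8/5}),\qquad \int_0^1m\,d(v_1+v_2)\le C. \tag{17}$$

Fix a constant $m_*\ge3$ so large that $q_k\ge p/2$ whenever $m\ge m_*$. Decrease $T_0$ so that $T_0<1/m_*$.

**Theorem 2.** *For every admissible solution with $T\le T_0$ and almost every $m\in[m_*,\beta]$,*

$$p-Q\asymp m^{-2},\qquad c\,\mathcal R_C(1/m)\le\frac{Q-q}{p-Q}\le C\,\mathcal R_c(1/m).$$

*Suppose that $K>\sqrt3J$. For each $\zeta>0$ there is $A$, independent of $T$, such that on every interval $[m,Am]\subset[m_*,\beta]$,*

$$\operatorname{ess\,inf}\frac{p-q}{p-Q}\le\frac{K^2}{3J^2}+\zeta,\qquad \operatorname{ess\,sup}\frac{p-q}{p-Q}\ge\frac{K^2}{3J^2}-\zeta .$$

## IV. Competition between the Soft Excitations

For each type $e$, let $\varphi_e(u,y)$ solve the two-state problem

$$\partial_u\varphi_e=\frac12\dot t_e\big(\varphi_e''+m\varphi_e'^{\,2}\big),\qquad \varphi_e(1,y)=T\ln\big(2\cosh(\beta y/2)\big). \tag{18}$$

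It is even and convex in $y$, and $|\varphi_e'|\le1/2$. With $W$ a standard Brownian motion, define the *depletion factors*

$$G_e(m_1,m_2)=\mathbb E\exp\Big[-\int_{m_1}^{m_2}\varphi_e\big(m,W_{t_e(m)}\big)\,dm\Big],\qquad G_e(m)=G_e(m_*,m). \tag{19}$$

For a pair of states $\{s,s'\}$, let $s''$ be the third state and $\bar\sigma=(\sigma(s)+\sigma(s'))/2$. We use the linear coordinates

$$y(b)=(\sigma(s)-\sigma(s'))\cdot b,\qquad w(b)=(\bar\sigma-\sigma(s''))\cdot b .$$

Let $\chi^+=\exp[-(|y|+w_-)/\epsilon]$, where $w_-=\max(-w,0)$. Let $\chi^-$ be a Lipschitz function lying between the indicators of $\{|y|\le\epsilon/2,\ w\ge1\}$ and $\{|y|\le\epsilon,\ w\ge1/2\}$.

The following three statements are proved in Appendices A, B and C.

**Lemma 3.** *For every admissible solution and both types $e$:*

(a) *$t\le C/m^2$ at all points of the curve.*

(b) *For almost every $m\ge m_*$,*
$$x_e\asymp(\sqrt{t_e}+T)\,G_e(m),\qquad -\frac d{dm}\ln G_e(m)\asymp\sqrt{t_e}+T .$$

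(c) *$G_e(m_2)\asymp G_e(m_1)\,G_e(m_1,m_2)$ for $m_*\le m_1\le m_2\le\beta$.*

(d) *For a pair of type $e$ and $T\le\epsilon\le1/m_*$, $\ \mathbb E\chi^\pm(X(1))\asymp\epsilon\,G_e(1/\epsilon)$.*

**Lemma 4.** *Let $e,e'$ be two types, $m_*\le m_1<m_2\le\beta$, and $1\le\lambda\le C$.*

- *If $t_{e'}\ge\lambda t_e$ almost everywhere on $[m_1,m_2]$, then $G_{e'}(m_1,m_2)\le C\,G_e(m_1,m_2)^{(1+\sqrt\lambda)/2}$.*
- *If $t_{e'}\le\lambda t_e$ almost everywhere on $[m_1,m_2]$, then $G_{e'}(m_1,m_2)\ge c\,G_e(m_1,m_2)^{\lambda}$.*

**Proposition 5.** *Let $\chi$ be bounded and Lipschitz. For $0<T\le T_0$,*

$$\limsup_{N\to\infty}\ \mathbb E\Big\langle\frac1N\sum_i\chi(b^{(i)})\Big\rangle\le\sup\ \mathbb E\chi(X(1)),$$

*where the supremum is over admissible solutions at temperature $T$. At $T=0$ the same holds with the supremum over admissible solutions at temperatures in $(0,T_1]$, for any $0<T_1\le T_0$.*

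### Proof of Theorem 2

*Step 1: the total weight.* Let $G=G_{\mathrm v}+G_{\mathrm f}$. By (14) and Lemma 3(b),

$$t\asymp(\sqrt t+T)\,G,\qquad -G'\asymp(\sqrt t+T)\,G .$$

The first relation gives $\sqrt t+T\asymp G+T$, as one sees by treating $\sqrt t\ge T$ and $\sqrt t<T$ separately. Hence

$$(1/G)'\asymp1+T/G,\qquad G(m_*)=2 .$$

This plays the role of Efros's self-consistent equation for the Coulomb gap [17]. Since $Tm\le1$, Gronwall's inequality gives

$$G\asymp1/m,\qquad t_{\mathrm v}\asymp t_{\mathrm f}\asymp m^{-2}. \tag{20}$$

By Lemma 3(b,c), each $G_e(m_1,m_2)$ then lies between $c(m_1/m_2)^C$ and $C(m_1/m_2)^c$.

*Step 2: the feedback.* Put $r=x_{\mathrm f}/x_{\mathrm v}$ and $R=G_{\mathrm f}/G_{\mathrm v}$, regarded as functions of $\ell=\ln(m/m_*)$. The function $R$ is continuous and $R(0)=1$. By Lemma 3(b), $c_1R\le4r\le C_1R$ almost everywhere, for some constants $c_1,C_1$. Equation (14) gives

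$$\frac{t_{\mathrm f}}{t_{\mathrm v}}=1+\frac{3J^2\,(4r-\delta)}{J^2+K^2+4J^2r}, \tag{21}$$

which increases with $r$. For $0\le\zeta\le C$, Lemmas 3(c) and 4 yield two implications, whose hypotheses are required almost everywhere on $[\ell_1,\ell_2]$:

$$4r-\delta\ge\zeta\ \Longrightarrow\ R(\ell_2)\le C\,R(\ell_1)\,e^{-c\zeta(\ell_2-\ell_1)}, \tag{22}$$

$$4r-\delta\le\zeta\ \Longrightarrow\ R(\ell_2)\ge c\,R(\ell_1)\,e^{-C\zeta(\ell_2-\ell_1)}. \tag{23}$$

*Step 3: upper bound on $R$.* We first show that

$$R(\ell_2)\le C\max\{R(\ell_1),\delta_+\}\qquad(\ell_1\le\ell_2). \tag{24}$$

Let $\bar R=\max\{R(\ell_1),\delta_+/c_1\}$. If $R(\ell_2)>\bar R$, start from the last point before $\ell_2$ at which $R=\bar R$. From there on $4r\ge\delta$, so (22) with $\zeta=0$ gives (24). In particular, $R\le C$.

Let $M$ be the maximum of $R(\ell)/[\delta_++(1+\ell)^{-1}]$, and let $\ell$ attain it. Suppose that $M$ exceeds a large constant. Then $R(\ell)\ge M\delta_+$, so (24) gives $R\ge cR(\ell)$ on $[0,\ell]$. Thus $4r-\delta\ge cR(\ell)$ there.

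By maximality, $R(\ell/2)\le2R(\ell)$. Applying (22) on $[\ell/2,\ell]$ gives $\ell R(\ell)\le C$, and hence $M\le(1+\ell)R(\ell)\le C$. So $M$ is bounded in all cases.

If $\delta<0$, then $4r-\delta\ge\delta_-$ everywhere. One more use of (22) on $[\ell/2,\ell]$, now for arbitrary $\ell$, supplies a factor $e^{-c\delta_-\ell}$.

*Step 4: lower bound on $R$.* Fix $\ell$. If $R(\ell)<(1+\ell)^{-1}$, start from the last earlier point at which $R$ equals this number. From there on $4r-\delta\le C_1/(1+\ell)+\delta_-$, so (23) gives $R(\ell)\ge c\,e^{-C\delta_-\ell}/(1+\ell)$.

If $\delta>0$, the same argument at the level $\min(1,\delta/C_1)$, with $\zeta=0$, gives $R\ge c\delta$. Altogether,

$$c\Big[\delta_++\frac{e^{-C\delta_-\ell}}{1+\ell}\Big]\le R(\ell)\le C\Big[\delta_++\frac{e^{-c\delta_-\ell}}{1+\ell}\Big]. \tag{25}$$

Since $R\le C$, Eq. (20) gives $G_{\mathrm v}\asymp1/m$ and $x_{\mathrm v}\asymp m^{-2}$. By (13), $(Q-q)/(p-Q)=4r\asymp R$. This proves the first assertion.

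*Step 5: the locked ratio.* Let $\delta>0$, and note that $(p-q)/(p-Q)=1+4r$. If $4r\ge\delta+\zeta$ almost everywhere on $[m,Am]$, then by (22) the function $R$ is multiplied across this interval by at most $CA^{-c\zeta}$.

If instead $4r\le\delta-\zeta$, then $t_{\mathrm v}\ge(1+c\zeta)t_{\mathrm f}$. Lemma 4, with the types exchanged, shows that $R$ is multiplied by at least $cA^{c\zeta}$. For large $A$, both alternatives contradict $c\delta\le R\le C$. ∎

### Proof of Theorem 1

Given the other spins, $S_i$ has the law proportional to $e^{\beta\sigma(s)\cdot b^{(i)}}$. At $T=0$ it is one of the maximizing states. For $T\le\epsilon$, it follows that the conditional probability of

$$\big\{S_i\in\{s,s'\},\ |y(b^{(i)})|\le\epsilon\big\}$$

lies between $\frac23\chi^-(b^{(i)})$ and $C\chi^+(b^{(i)})$. Apply Proposition 5 to $\chi^+$ and to $-\chi^-$, with $T_1=\epsilon$ if $T=0$. By Lemma 3(d), for large $N$ the quantity $n_e(\epsilon)$ lies between $c\,\epsilon\inf G_e(1/\epsilon)$ and $C\epsilon\sup G_e(1/\epsilon)$, taken over the admissible solutions.

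Since $G_{\mathrm v}\asymp1/m$ and $G_{\mathrm f}=R\,G_{\mathrm v}$, Eqs. (3) and (4) follow from (25).

Now let $K<\sqrt3J$. By (21), $t_{\mathrm f}\ge\lambda_0t_{\mathrm v}$, and Lemma 4 gives the upper bound in (5). For the lower bound we may assume $\lambda\le4$. By (25), $r\to0$ as $m\to\infty$, uniformly in the solution. Hence $t_{\mathrm f}\le\lambda t_{\mathrm v}$ beyond some $m_1$ independent of $T$. Lemmas 3(c) and 4 give $G_{\mathrm f}(m)\ge c'm^{-\lambda}$. ∎

## V. Conclusions

The competition between bilinear and biquadratic disorder produces a sharp transition in the excitation spectrum of the ground state. For $K>\sqrt3J$, soft flips and soft vacancy moves occur in comparable numbers. In the Parisi solution, the ratio $(p-q)/(p-Q)$ keeps returning to the value $K^2/3J^2$, in the sense of Theorem 2. At that value $t_{\mathrm v}=t_{\mathrm f}$, so the three energy differences fluctuate equally, as they would in a three-state Potts glass.

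For $0<K<\sqrt3J$, the flips do not saturate the stability bound. By (5), their excess exponent is positive and tends to zero at the threshold. As $K\to0$, the exponent in the upper bound tends to $5/2$. Arbitrarily weak biquadratic disorder thus excludes a linear flip pseudogap at sufficiently low energies.

Three questions remain. We have not shown that $n_{\mathrm f}$ has an exact exponent below the threshold. We have not shown that $(p-q)/(p-Q)$ converges above it, although $K^2/3J^2$ is the only possible limit. We also do not know whether the ground-state energy is singular at $K=\sqrt3J$.

## Appendix A: Reduction to two states

We use two Gaussian facts, applied to paths through Riemann sums. By Prékopa's theorem [18], integrating a log-concave function over Gaussian variables preserves log-concavity. By Royen's correlation inequality [19], two nonnegative even log-concave functions of a centered Gaussian vector are nonnegatively correlated.

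Fix a pair $\{s,s'\}$ of type $e$, and write $\varphi=\varphi_e$. Let $\Psi$ solve (6) with the terminal value

$$\phi(b)-\bar\sigma\cdot b=T\ln\big(2\cosh(\beta y/2)+e^{-\beta w}\big).$$

Put $d_k(u)=\bar\sigma_k\int_u^1m\,dv_k$. Substitution in (6) shows that $\nabla\Phi(u,b)=\bar\sigma+\nabla\Psi(u,b+d(u))$. So $X+d$ is the diffusion associated with $\Psi$. It has the same endpoint as $X$ and, by (17), a bounded starting point. In this appendix we call it $X$.

**The third state.** The function $\varphi(u,y(b))$ also solves the equation in (6). Let $\Theta=\Psi-\varphi$. We claim that

$$\Theta\ge0,\qquad \Theta(u,b)\le Cm^{-8/5}\quad\text{if }m\ge1\text{ and }w(b)\ge C_0, \tag{A1}$$

for a constant $C_0$. The first inequality is the comparison principle.

For the second, subtracting the two equations shows that $\Theta(u,X(u))$ is a submartingale. Its terminal value is at most $T\ln(1+e^{-\beta w})$. After $u$, the coordinate $w(X)$ changes by a bounded drift plus a centered Gaussian $\xi$ of variance at most $Ct$. For large $C_0$ this gives

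$$\Theta\le Te^{-\beta}+\mathbb E(1+|\xi|)1_{|\xi|>1}\le T^2+Ct,$$

and (17) proves the claim.

**The density of the field.** By (10), $X(u)$ has density $g(u,b)e^{m\Psi(u,b)}$. Here $g(u,\cdot)$ is the density of $B(u)$ weighted by $\exp(-\int_0^u\Psi\,dm)$.

Choose $u_*$ with $m(u_*)=m_*$. For $u_*\le u'\le u$, put $Z(u')=B(u')-B(u)$ and

$$\tilde G(u)=\mathbb E\exp\Big[-\int_{u_*}^u\varphi\big(u',y(Z(u'))\big)\,dm\Big].$$

We claim that, for every function $U\ge0$,

$$\int g(u,b)\,U(y(b))\,db\le C\,\tilde G(u)\int U(y)\,dy, \tag{A2}$$

and that, for any sufficiently large constant $L_0$,

$$g(u,b)\ge c\,\tilde G(u)\,e^{-m|y|/2}\quad\text{if }|y|\le1\text{ and }L_0\le w\le L_0+1. \tag{A3}$$

For (A2), use $\Psi\ge\varphi\ge0$ and the fact that $y(B(u_*))$ has a bounded density. Reversing time bounds the $y$-marginal of $g$ by

$$C\,\mathbb E\exp\Big[-\int_{u_*}^u\varphi\big(u',y+y(Z(u'))\big)\,dm\Big].$$

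This function of $y$ is even and log-concave, so it is largest at $y=0$.

For (A3), write

$$g(u,b)=\mathbb E\Big[g(u_*,b+Z(u_*))\,\exp\Big(-\int_{u_*}^u\Psi(u',b+Z(u'))\,dm\Big)\Big].$$

We have $v_k(u_*)\asymp1$ and $0\le\Psi\le C(1+|b|)$. Jensen's inequality for the Gaussian bridge therefore bounds $g(u_*,\cdot)$ below on bounded sets.

Restrict the expectation to the event $\sup|Z|\le C$, which has probability at least $1/2$. On this event, (A1) gives $\int\Theta\,dm\le C$ if $L_0$ is large. Removing $y$ from the argument of $\varphi$ costs at most a factor $e^{-m|y|/2}$. The event is symmetric and convex, so Royen's inequality gives (A3).

**The layer where the two states compete.** Fix $u\ge u_*$ and put $k(y)=(\frac12-\varphi'(u,y))\,e^{m\varphi(u,y)}$. Formula (10), started at $u$, gives

$$\rho_{s'}\,e^{m\Psi(u,b)}=\mathbb E\Big[\exp\Big(-\frac\beta2y(B(1))-\int_u^1\Psi\,dm\Big)\,\Big|\,B(u)=b\Big]. \tag{A4}$$

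The same expression with $\varphi$ in place of $\Psi$ equals $k(y(b))$. Therefore $k$ is log-concave, and

$$\frac{k'}k\le-\frac\beta2+\frac{\beta-m}2=-\frac m2 .$$

Define $\omega$ by $k(\omega)=k(0)/2$. Then $e^{m\omega/2}\le2$, so $\omega\le1$. By log-concavity, $k(y)\le2^{1-y/\omega}k(0)$ for $y\ge0$. Also $2k(0)\le e^{m\varphi}\le2k(0)e^{m|y|/2}$.

Equation (A4) and its analogue for $s$ give $\rho_{s'}\le k(y)e^{-m\Psi}$ and $\rho_s\le e^{-m\Theta}$. For $y\ge0$ it follows that

$$(\rho_s\rho_{s'})^{3/4}e^{m\Psi}\le k^{3/4}e^{m\varphi/4}\le2k(0)\,\big(k(y)/k(0)\big)^{1/2}.$$

The case $y\le0$ is symmetric. By (A2), $\mathbb E(\rho_s\rho_{s'})^{3/4}\le C\omega k(0)\tilde G(u)$.

For a matching lower bound, take $|y|\le\omega$ and $L_0\le w\le L_0+1$. There $X(u)$ has density at least $c\,k(0)\tilde G(u)$ by (A3), and $\frac12\pm\varphi'\ge\frac18$.

Let $\mathbb E'$ refer to the planar diffusion started at $(u,b)$ and driven by $\varphi$ instead of $\Psi$. Then (A4) reads

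$$\rho_{s'}=e^{-m\Theta(u,b)}\,\mathbb E'\Big[\big(\tfrac12-\varphi'(1,y(X(1)))\big)\,e^{-\int_u^1\Theta\,dm}\Big].$$

The first factor in the bracket lies in $[0,1]$ and has mean at least $1/8$. For large $L_0$, the path stays in $\{w\ge C_0\}$ with probability at least $15/16$, by (17). So (A1) gives $\rho_{s'}\ge c$, and likewise $\rho_s\ge c$. We have proved

$$\mathbb E\,\rho_s\rho_{s'}\asymp\mathbb E(\rho_s\rho_{s'})^{3/4}\asymp\omega\,k(0)\,\tilde G(u). \tag{A5}$$

**Proof of Lemma 3(a).** Inserting (A5) in (16) gives $m^2t^2\le Ct$ at regular points with $m\ge m_*$. Monotonicity of the curve extends the bound $t\le C/m^2$ to all points.

As a consequence, $\int_u^1m\,|dt_e|\le C\sqrt{t_e(u)}$. The bound $|\varphi'|\le1/2$ and comparison with the heat equation now give

$$\varphi(u,0)\asymp\sqrt{t_e}+T,\qquad 0\le\varphi(u,y)-|y|/2\le C/m . \tag{A6}$$

In particular $k(0)\asymp1$. Moreover, $m\,|X(1)-X(u)|$ has bounded exponential moments of each fixed order, uniformly in the value of $X(u)$.

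**Proof of (b).** The bounds on $k$ show that $\omega\asymp\int_0^\infty(\frac12-\varphi')\,dy$. The integrand is the probability that

$$y+W_{t_e}+T\Lambda+(\text{drift})<0,$$

where $\Lambda$ is an independent logistic variable and the drift is at most $C\sqrt{t_e}$ in absolute value. Hence $\omega\asymp\sqrt{t_e}+T$.

Next, $y(Z(u'))$ has the law of $W_{t_e(u')}-W_{t_e(u)}$, as a process in $u'$. Adding the independent variable $W_{t_e(u)}$ changes the exponent in $\tilde G$ by at most $m|W_{t_e(u)}|/2$. By (a), $\tilde G(u)\asymp G_e(m(u))$. Summing (A5) over the pairs of type $e$ proves the first relation.

The quantity $-d\ln G_e/dm$ is the mean of $\varphi(m,W_{t_e(m)})$ under the even log-concave weight in (19). It is at least $\varphi(m,0)$. By Royen's inequality it is at most the unweighted mean. Both are of order $\sqrt{t_e}+T$.

**Proof of (c).** Royen's inequality gives the lower bound. For the upper bound, condition on $W$ up to time $t_e(m_1)$. The conditional mean of the factor coming from $[m_*,m_1]$ is an even log-concave function of $W_{t_e(m_1)}$. Its maximum, attained at zero, is comparable to $G_e(m_1)$, as above.

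**Proof of (d).** Take $u$ with $m(u)=1/\epsilon$. The exponential moments give $\mathbb E_u\chi^+(X(1))\le C\chi^+(X(u))$. Also $\Psi(u,b)\le|y|/2+w_-+C\epsilon$. Hence $e^{m\Psi}\chi^+\le Ce^{-|y|/2\epsilon}$, and (A2) gives $\mathbb E\chi^+(X(1))\le C\epsilon G_e(1/\epsilon)$.

For the lower bound, take $m(u)=A/\epsilon$ with $A$ a large constant, or $u=1$ if $A/\epsilon\ge\beta$. By (A3) and $\varphi\ge|y|/2$, the event $\{|y|\le\epsilon/4,\ L_0\le w\le L_0+1\}$ has probability at least $c\epsilon\tilde G(u)$ at the point $u$. From there, $X(1)$ lies in $\{\chi^-=1\}$ with probability at least $1/2$. Parts (a) and (b) give $\tilde G(u)\ge cG_e(1/\epsilon)$. Since $\chi^-\le C\chi^+$, this completes the proof. ∎

## Appendix B: Comparison of the depletion factors

Let $\tau\ge0$ be bounded and nonincreasing on $(0,m_2)$, and let $\mu(t)$ be the length of $\{m:\tau(m)>t\}$. Define

$$\partial_t\psi=\tfrac12\big(\psi''+\mu\psi'^{\,2}\big),\qquad \psi(0,y)=|y|/2,$$

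$$Y=\int_0^{m_2}\psi\big(\tau(m),W_{\tau(m)}\big)\,dm,\qquad \Gamma(\tau)=\mathbb Ee^{-Y}.$$

The comparisons below are justified by smoothing $|y|/2$ and passing to the uniform limit.

**(i) If $\tau\le\tilde\tau$, then $\Gamma(\tilde\tau)\le\Gamma(\tau)$.** Run the diffusion with drift $\mu\psi'$, starting from Lebesgue measure, while the remaining time decreases from $\sup\tilde\tau$ to $0$. By (10) and time reversal, its final density is continuous and equals $\Gamma(\tau)$ at the origin.

On $y\ge0$, the function $\psi'$ vanishes at $y=0$ and solves $\partial_t\psi'=\frac12\psi'''+\mu\psi'\psi''$, with $\psi'\psi''\ge0$. Since $\mu\le\tilde\mu$, the maximum principle gives $\psi'\le\tilde\psi'$ there. This is the monotonicity used by Panchenko [20].

The absolute value of the diffusion thus has a larger drift for $\tilde\tau$. By the comparison theorem for reflected diffusions, it is less likely to end in $[0,\eta]$, whatever its starting point. Integrate over the starting point, divide by $2\eta$, and let $\eta\to0$.

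**(ii) If $\lambda\ge1$, then $\Gamma(\tau)^\lambda\le\Gamma(\lambda\tau)\le\Gamma(\tau)^{(1+\sqrt\lambda)/2}$.** Let $\psi_\lambda$ correspond to $\lambda\tau$, and put $\hat\psi(t,y)=\psi_\lambda(\lambda t,\sqrt\lambda y)$. It solves the same equation as $\psi$, with initial value $\sqrt\lambda|y|/2$.

The function $\hat\psi/\sqrt\lambda$ solves this equation with $\mu$ replaced by $\sqrt\lambda\mu$, so it is at least $\psi$. The convex function $\hat\psi(t,\sqrt\lambda y)/\lambda$ solves it with the second derivative divided by $\lambda$, so it is at most $\psi$. Since $\hat\psi$ increases with $|y|$, we get $\sqrt\lambda\psi\le\hat\psi\le\lambda\psi$. Brownian scaling then gives

$$\mathbb Ee^{-\lambda Y}\le\Gamma(\lambda\tau)\le\mathbb Ee^{-\sqrt\lambda Y}.$$

Jensen's inequality proves the lower bound. For the upper bound, let $Y_0=\int\psi(\tau(m),0)\,dm\le Y$. We have

$$\mathbb E\psi(t,W_t)\le\psi(t,0)+\tfrac12\mathbb E|W_t|\le2\psi(t,0).$$

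Hence $Y_0\ge\frac12\mathbb EY\ge-\frac12\ln\Gamma(\tau)$. Now use $e^{-\sqrt\lambda Y}\le e^{-(\sqrt\lambda-1)Y_0}e^{-Y}$.

**(iii) If $\tau(m)=t_e(\max(m,m_1))$, then $\Gamma(\tau)\asymp G_e(m_1,m_2)$.** Here $t_e$ is taken right-continuous. At the level $m_2$, both $\varphi_e$ and $\psi$ are within $C/m_2$ of $|y|/2$, by (A6) and Lemma 3(a). They obey the same equation between $m_1$ and $m_2$. Their contributions to the exponents from this interval therefore differ by at most $C$.

The remaining part of $Y$ is $m_1\psi(\tau(m_1),W_{\tau(m_1)})$. It is nonnegative, even and convex, and its mean is bounded. By Royen's and Jensen's inequalities, it changes the expectation by a bounded factor.

Lemma 4 follows from (i)–(iii). ∎

## Appendix C: Local fields of the finite system

For generic mixed $p$-spin models, the link between Gibbs measures and the Parisi diffusion is known [21]. Proposition 5 concerns the unperturbed Hamiltonian (1), including its ground state. We obtain it from Guerra's interpolation [22], applied after modifying a small fraction of the sites.

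**The entropy vanishes at zero temperature.** We first show that

$$F_\theta-F_0=o(\theta)\qquad(\theta\to0). \tag{C1}$$

The perturbation argument is of the kind used in Ref. [23]. Let $\mathcal A=\{S:H(S)\le\min H+\eta N\}$, and let $H'$ be an independent copy of the random part of $H$. Adding $\sqrt\eta H'$ to $-H$ amounts to multiplying the couplings by $\sqrt{1+\eta}$. This raises the expected maximum by at most $C\eta N$. Therefore $\mathbb E\max_{\mathcal A}H'\le C\sqrt\eta N$.

We have $\|SS^{\mathsf T}-S'S'^{\mathsf T}\|_F^2\ge\frac12|S-S'|^2|S+S'|^2$. So if $|S\pm S'|^2\ge\xi N$ for both signs, then $H'(S)-H'(S')$ has variance at least $c\xi^2N$ for large $N$. Apply Sudakov's inequality to a maximal subset of $\mathcal A$ that is separated in this sense. Counting the Hamming balls around its points and their negatives gives

$$\mathbb E\ln|\mathcal A|\le CN\big[\sqrt\eta/\xi+\xi\ln(1/\xi)\big].$$

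With $\eta=\theta\ln3$, the partition function at temperature $\theta$ is at most $(|\mathcal A|+1)e^{-\min H/\theta}$. Taking $\xi=\eta^{1/4}$ proves (C1).

**Choice of temperature and densities.** We will let a parameter $z$ tend to zero. If $T>0$, put $\theta=T$. If $T=0$, use (C1) to let $\theta$ and $z$ tend to zero together, in such a way that

$$z/\theta\to0,\qquad (F_\theta-F_T)/z\to0. \tag{C2}$$

These relations also hold for $T>0$. From now on, $\beta$, $a$, $\phi$ and all Parisi quantities refer to the temperature $\theta$.

Let $\mathcal Y=\{\bar p\in[0,1]:\mathcal P_\theta(\bar p)\ge F_T\}$. Each point of $\mathcal Y$ has an admissible solution. By (15) and (C2), $|D'-D|\to0$ uniformly on $\mathcal Y$.

If $\bar p\notin\mathcal Y$, then (8) and Gaussian concentration show that configurations with density near $\bar p$ have total weight at most $e^{\beta N(F_T-c')}$, for some $c'>0$. They have vanishing Gibbs probability if $T>0$, and they include no ground state if $T=0$. By compactness, $\hat p(S)$ lies within $z$ of $\mathcal Y$ with probability tending to one.

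**Interpolation.** By uniform approximation, we may assume that $\chi$ is smooth with bounded derivatives. Put $\phi_\eta=\phi+\eta\chi$. Take $\eta>0$ so small that the first and second derivatives of $\phi_\eta$ are bounded by $2$ and $2\beta$.

Let $I$ consist of the first $\lfloor zN\rfloor$ sites, and call the other sites the bulk. For a bulk configuration, let $H_0$ be its energy and $\tilde b^{(i)}$ the field it produces at $i\in I$, external fields included. Its density $p_0$ and its overlaps $R_k$ are normalized by $N$. For $\bar p\in\mathcal Y$, set

$$\Lambda_N(\bar p)=\frac\theta N\ln\sum_{|p_0-\bar p|\le3z}\exp\beta\Big[-H_0+\sum_{i\in I}\phi_\eta(\tilde b^{(i)})\Big].$$

Let $\Phi^\eta$ solve (6), along the minimizing curve for $\bar p$, with terminal value $\phi_\eta$. We claim that

$$\limsup_N\mathbb E\Lambda_N(\bar p)\le\mathcal P_\theta(\bar p)+z\,(\Phi^\eta-\Phi)\big(0,(h,D')\big)+Cz\big(|D'-D|+\beta z\big). \tag{C3}$$

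Approximate the curve by step paths whose last value is $(p,p)$, and take the corresponding Ruelle cascade, with leaves $\alpha$ [24]. Let $\xi_i^\alpha$ be independent planar cascade fields with covariances $J_k^2q_k$. Let $V^\alpha$ be an independent scalar cascade field with covariance $\frac12\sum_kJ_k^2q_k^2$. For $\nu\in[0,1]$, make the following replacements.

- Replace the random part $U$ of $-H_0$ by $\sqrt\nu\,(U+\sqrt NV^\alpha)+\sqrt{1-\nu}\sum_{i\notin I}\sigma(S_i)\cdot\xi_i^\alpha$.
- For $i\in I$, multiply the random part of $\tilde b^{(i)}$ by $\sqrt\nu$ and add $\sqrt{1-\nu}\,\xi_i^\alpha$.

Sum over $\alpha$ with the cascade weights. For two replicas, write $d_k=R_k-q_k$. Gaussian integration by parts shows that the $\nu$-derivative of the resulting mean is, up to $O(1/N)$,

$$\mathbb E\Big\langle a(p_0-p)^2-\frac\beta4\sum_kJ_k^2d_k^2\Big\rangle+\frac1{2N}\sum_{i\in I}\sum_kJ_k^2\,\mathbb E\Big\langle\big[\partial_k^2\phi_\eta+\beta(\partial_k\phi_\eta)^2\big](p_0-p)-\beta\,\partial_k\phi_\eta^{(1)}\,\partial_k\phi_\eta^{(2)}\,d_k\Big\rangle .$$

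The superscripts label the replicas. The last term is at most $C\beta z\sum_k\mathbb E\langle|d_k|\rangle$. The negative quadratic term absorbs it, with an error $C\beta z^2$. Using $|p_0-\bar p|\le3z$, the derivative is therefore at most

$$a(\bar p-p)^2+Cz\big(|D'-D|+\beta z\big).$$

At $\nu=1$, the field $V^\alpha$ adds $ap^2-\frac14\sum_kJ_k^2\int q_k^2\,dm$ to $\mathbb E\Lambda_N$. At $\nu=0$, replace $D$ by $D'$, at a cost of at most $(D-D')\bar p+Cz|D'-D|$, and then drop the constraint on $p_0$. The sites decouple and contribute $(1-z)\Phi+z\Phi^\eta$, evaluated at $(0,(h,D'))$. Finally,

$$-ap^2+(D-D')\bar p+a(\bar p-p)^2=-a\bar p^2 .$$

Comparison with (7) proves (C3).

**Linearization.** Let $\mathbb E^\eta$ refer to the diffusion driven by $\Phi^\eta$. Then $\partial_\eta\Phi^\eta(0,X(0))=\mathbb E^\eta\chi(X(1))$. Take $u$ with $m(u)=\eta^{-1/2}$, or $u=1$ if $\eta^{-1/2}\ge\beta$.

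Since $|\Phi^\eta-\Phi|\le\eta\|\chi\|_\infty$, Eq. (10) shows that the laws of the two diffusions up to $u$ have density ratio $1+O(\sqrt\eta)$. After $u$, each moves by $O(\sqrt\eta)$ in mean, by Lemma 3(a). Thus, uniformly over admissible solutions and temperatures,

$$(\Phi^\eta-\Phi)(0,X(0))\le\eta\,\mathbb E\chi(X(1))+C_\chi\eta^{3/2}. \tag{C4}$$

**Conclusion.** With probability tending to one, the coupling matrices inside $I$ have norm at most $C\sqrt z$. The interaction energy within $I$, and the sum $\sum_{i\in I}|b^{(i)}-\tilde b^{(i)}|$, are then at most $Cz^{3/2}N$ for all configurations.

Choose a finite $z$-net in $\mathcal Y$. With probability tending to one, the bulk density of a Gibbs sample lies within $3z$ of a point of the net. We claim that, again with probability tending to one,

$$\frac\eta N\sum_{i\in I}\chi(b^{(i)})\le\max_{\text{net}}\Lambda_N(\bar p)-F_T+Cz^{3/2}+o_N(1).$$

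For $T>0$, this is the exponential Markov inequality, after summing over the spins in $I$. For $T=0$, retain in $\Lambda_N$ only the bulk part of the ground state, and use $\phi(b)\ge\max_s\sigma(s)\cdot b$.

The variables $\Lambda_N(\bar p)$ concentrate around their means, and the sites are exchangeable. Using (C3), (C4) and $\mathcal P_\theta\le F_\theta$, we obtain

$$\limsup_N\mathbb E\langle\chi(b^{(1)})\rangle\le\sup\mathbb E\chi(X(1))+C_\chi\sqrt\eta+\frac C\eta\Big[\frac{F_\theta-F_T}z+\sup_{\mathcal Y}|D'-D|+\frac z\theta+\sqrt z\Big].$$

Let $z\to0$ as in (C2), and then let $\eta\to0$. This proves Proposition 5. ∎
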